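# Uniform Equilibria in Two-Player Bayesian RL using Nested Known Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Reinforcement Learning (BRL) defines optimal learning relative to a horizon. When two learners share an environment, it is not clear that the notion survives as the horizon grows. This paper shows that it does. We consider finite stochastic games with public states and actions, whose model is drawn once from an arbitrary prior and hidden from all players. We prove that every such two-player game has a uniform equilibrium payoff: for each $\epsilon$, one pair of strategies is an $\epsilon$-equilibrium for all long horizons and all discount factors close to one. No mixing or reachability assumption is made. Earlier theorems need a finitely supported prior, which excludes the Dirichlet priors of BRL. Zero-sum games therefore have a uniform value, and we show that it can be computed to any accuracy for known rational rewards and independent Dirichlet priors with integer counts. For more players, we reduce existence to the case of known models. We do not give efficient algorithms.

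## 1. Introduction

A Bayesian agent weighs the cost of an experiment against the time left to use its result. Guarantees of near Bayes-optimality reflect this. Those of BEB (Kolter & Ng, 2009) and BOLT (Araya-López et al., 2012) hold for Dirichlet priors and deteriorate with the horizon. Araya-López et al. nevertheless score their agents by undiscounted reward, and they ask for an analysis of broader priors.

We study the question underlying both points: for a general prior, does optimal learning have a long-run meaning? We ask it in stochastic games, the setting of R-MAX (Brafman & Tennenholtz, 2003), but without that algorithm's mixing assumption. Mistakes may be irreversible, and another player may share control of what is learned. Existing answers fall into three classes.

**Known models** are well behaved. Zero-sum games have a uniform value (Mertens & Neyman, 1981), and two-player games have uniform equilibrium payoffs (Vieille, 2000).

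**Finitely many candidate models** are also well behaved when information is symmetric. This was proved for repeated games by Kohlberg & Zamir (1974), Forges (1982) and Neyman & Sorin (1998). Geitner (2002), the closest earlier work, treats two-player stochastic games. These proofs use induction on a bounded number of significant changes in a finite-dimensional belief.

**Hidden states that move** are not well behaved. Even with symmetric information, the discounted value of a zero-sum game can oscillate forever as the discount factor tends to one (Ziliotto, 2016).

BRL belongs to none of these classes. Its hidden model is fixed but ranges over a continuum, and under a Dirichlet prior the belief never stops changing. Rounding the prior does not settle the matter, since arbitrarily close models are eventually told apart. For a single patient learner, see also Fudenberg & He (2026).

Section 2 gives the setting and Section 3 the solution concept. Section 4 introduces the strategies, which rest on two ideas: (1) uniform equilibria can be made insensitive to small relative errors in the model, and (2) the usual threshold for a "known" state-action pair is replaced by a hierarchy of thresholds. Section 5 proves existence for two players and every prior. Section 6 treats particular priors.

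## 2. Background

### 2.1. Stochastic Games

A *finite game* $G=\langle Z,A,q,r\rangle$ has players $1,\dots,n$, a finite state set $Z$, and a finite set of joint actions $A=\prod_iA^i$. Its transitions are $q(z'|z,a)$ and its stage payoffs are $r(z,a)\in[0,1]^n$. Players move simultaneously and observe all past states and actions. A *strategy* maps each such history to a distribution over the player's actions, and a *profile* $\sigma$ consists of one strategy per player.

We write $U_T^i(\sigma)$ for the expected total payoff of player $i$ over $T$ steps. A game is *zero-sum* if $n=2$ and $r^1+r^2=1$. We extend $q$ and $r$ multilinearly to product distributions $x$ on $A$, and call $(z,x)$ a *move*.

### 2.2. Model-based Bayesian RL

Let $S$ be a finite state set. We write $e=(s,a)$ for a state-action pair and $d=|S||A|$ for the number of pairs. A *model* $(\mu,r)$ gives each pair a distribution $\mu_e$ on $S$ and a payoff $r(e)\in[0,1]^n$.

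In a *Bayes-adaptive game*, the model is drawn once from a commonly known Borel prior $b$ and is not revealed. Play starts at a given state, and players observe states and actions only. Now $U_T^i$ also averages over the model. For $n=1$ this is the Bayes-Adaptive MDP of Duff (2002).

Known rewards $R(e,s')$ correspond to $r(e)=\sum_{s'}\mu_e(s')R(e,s')$. Public signals or observed rewards with finitely many values can be included in the state.

### 2.3. Flat and Structured Priors

A Flat-Dirichlet-Multinomial (FDM) prior makes the $\mu_e$ independent Dirichlet vectors. Structured priors tie or cluster them. Until Section 6, the prior is arbitrary. The support of each $\mu_e$ may be unknown, and remote digits of one transition probability may reveal everything about another.

## 3. Uniform Equilibria

The following definition applies to both kinds of game.

**Definition 3.1.** *A profile $\sigma$ supports $u\in[0,1]^n$ within $\epsilon$, with constant $C$, if for every $T$, every player $i$ and every strategy $\tau^i$,*

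$$U_T^i(\sigma)\ge T(u^i-\epsilon)-C,\qquad U_T^i(\tau^i,\sigma^{-i})\le T(u^i+\epsilon)+C.$$

*The vector $u$ is a uniform equilibrium payoff if it is supported within every $\epsilon>0$.*

The normalized discounted payoff equals $(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}U_T^i$. The same profile therefore works for every discount factor $\gamma$, with error $\epsilon+(1-\gamma)C$. In a zero-sum game, $u^1$ is called the *uniform value*. It is then the limit of the normalized finite-horizon and discounted values.

We use two published results about finite games. Let $v_\gamma^i(z)$ be the *minmax* of player $i$: the lowest normalized discounted payoff to which the others, randomizing independently, can hold $i$ from $z$. They can do so with stationary strategies, and $v_\gamma^i$ satisfies Shapley's equation.

**Fact A** (Mertens & Neyman, 1981; Neyman, 2003, for $n>2$). *In a finite game, $v^i=\lim_{\gamma\to1}v^i_\gamma$ exists. For every $\epsilon>0$ and initial state $z$:*

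1. *The others have strategies, depending only on the states and on the past stage payoffs of $i$, that ensure $U^i_T\le T(v^i(z)+\epsilon)+C$ for some $C$, all $T$ and all strategies of $i$.*
2. *Against any strategies of the others, $i$ can obtain $\liminf_TU_T^i/T\ge v^i(z)-\epsilon$.*

**Fact B** (Vieille, 2000). *Every finite two-player game has a uniform equilibrium payoff from every initial state.*

The best that $i$ can obtain by deviating once from a move and then being punished is

$$D^i(z,x)=\max_{a^i}\sum_{z'}q(z'|z,a^i,x^{-i})\,v^i(z').$$

Letting $\gamma\to1$ in Shapley's equation gives $D^i(z,x)\ge v^i(z)$.

## 4. Robust BRL Strategies

A learner never knows a transition probability exactly, so it must play forever in a slightly wrong model. Call $\langle Z,A,q',r'\rangle$ a *$\xi$-neighbor* of $G$ if, entrywise,

$$e^{-\xi}q\le q'\le e^{\xi}q,\qquad |r'-r|\le\xi .$$

An equilibrium of $G$ need not survive in a neighbor, because errors have unlimited time to accumulate. It can, however, be replaced by one that does.

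**Lemma 4.1** (Robust Equilibria). *Let $u$ be a uniform equilibrium payoff of a finite game $G$ from a given state. For every $\epsilon>0$ there are $\xi>0$, $C$ and a single profile that supports $u$ within $\epsilon$, with constant $C$, in every $\xi$-neighbor of $G$.*
[Proof in Section 5.2]

### 4.1. Nested Known Sets

PAC analyses declare a pair known after $m$ visits (Kearns & Singh, 1998). Here a single threshold would make the argument circular. The accuracy required of a known pair depends on the remaining learning problem, whose size depends on $m$.

We use thresholds $m_1>\dots>m_d>m_{d+1}=0$, chosen below. Let $N_e$ count the visits to $e$. A nonempty set $K'$ of pairs *qualifies* if $N_e\ge m_{|K'|}$ for all $e\in K'$. The *known set* $K$ is the union of the qualifying sets. Since the thresholds decrease,

$$N_e\ge m_{|K|}\quad(e\in K),\qquad N_e<m_{|K|+1}\quad(e\notin K). \tag{1}$$

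The set $K$ only grows, so a play has at most $d+1$ *phases*.

During phase $K$, the *record* consists of the current state and, for each pair $e$, the list of its first $\min(N_e,m_{|K|+1})$ observed successors. Let $Z_K$ be the finite set of records in which the lists of the pairs of $K$ are full. A record is *terminal* if its list lengths make a strict superset of $K$ qualify.

A terminal record determines the next known set $K'$ and the initial record of phase $K'$. It also contains the first $m_{|K'|}$ successors of each pair of $K'$, because $m_{|K'|}\le m_{|K|+1}$. Each phase will receive a profile and a *target* payoff that depend only on these data.

### 4.2. Mixed Games

We adapt the mixed value function of Kolter & Ng (2009) and Araya-López et al. (2012). Let $\mu_K=(\mu_e)_{e\in K}$, and fix a regular conditional prior $b(\cdot|\mu_K)$. For a record $z$, let $E_z$ denote expectation under this prior, updated by Bayes' rule with the lists of the pairs outside $K$. If those lists have probability zero, no update is made.

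The *mixed game* $G_K(\mu_K)$ is the following finite game on $Z_K$.

- At a nonterminal record $z$, playing the pair $e$ pays $E_z[r(e)]$. The next state is drawn from $E_z[\mu_e]$, which equals $\mu_e$ when $e\in K$. When $e\notin K$, that state is appended to the list of $e$.
- A terminal record is absorbing, and pays at every step the target of the next phase.

Replacing future phases by absorbing payoffs goes back to Kohlberg & Zamir (1974).

### 4.3. Choosing Thresholds and Profiles

Assume that every finite $n$-player game has a uniform equilibrium payoff from every state, and fix $\epsilon>0$. Give each pair an infinite stack of successors, drawn independently from $\mu_e$ given the model. The $j$-th visit to $e$ reads the $j$-th entry of its stack. The joint law of the model and the stacks does not depend on the strategies.

We proceed for $k=d,d-1,\dots,0$. Suppose that $m_{k+1}$ and the targets for larger sets are defined, and let $|K|=k$.

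**Covering.** For each finite game $G$ on $Z_K$, Lemma 4.1 gives a radius $\xi(G)>0$. It also gives, for each initial record, a target and a profile supporting it within $\epsilon$ in all $\xi(G)$-neighbors.

There are finitely many support patterns for $q$. Within one pattern, these neighborhoods are sup-norm balls in the coordinates $(\log q,r)$. Hence countably many of them, with centers $G_1,G_2,\dots$, cover all games on $Z_K$. Let $J_K$ be the least index whose neighborhood contains $G_K(\mu_K)$.

**Estimating.** By the law of large numbers, $J_K$ is almost surely a function of the stacks of $K$. Let $\hat J_K$ be its most probable value given their first $m_k$ entries. By Lévy's martingale convergence theorem, we can choose $m_k>m_{k+1}$ so large that

$$\Pr(\hat J_K\ne J_K)\le 2^{-d}\epsilon\qquad\text{for all }K\text{ with }|K|=k. \tag{2}$$

For $k=0$, the index $J_\emptyset$ is deterministic and needs no estimate.

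**Playing.** On entering phase $K$, the players adopt the profile and target of $G_{\hat J_K}$ for the current record. They follow that profile until the phase ends.

We call the resulting profile NKS (*Nested Known Sets*). It uses finitely many of the profiles supplied by Lemma 4.1, so they share a constant $C$.

## 5. Analysis of NKS

**Theorem 5.1** (Uniform Equilibria under Every Prior). *Every two-player Bayes-adaptive game, as defined in Section 2.2, has a uniform equilibrium payoff. In particular, every zero-sum one has a uniform value.*

*For any $n$, if all finite $n$-player games have uniform equilibrium payoffs from all states, then so do all $n$-player Bayes-adaptive games.*
[Proof in Section 5.3]

Changing stage payoffs by $\xi$ changes $U_T^i$ by at most $\xi T$. In Sections 5.1 and 5.2 we therefore perturb only the transitions, and leave room for this error.

### 5.1. Punishments and Recurrent Play

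The first lemma builds on the multiplicative continuity of discounted values (Solan, 2003).

**Lemma 5.2** (Robust Punishment). *In a finite game, let $0<\epsilon\le1$ and $\xi\le\epsilon/(8|Z|)$. From any state $z$, the players other than $i$ have strategies ensuring $U_T^i\le T(v^i(z)+\epsilon)+C$ for all $T$, all strategies of $i$ and all $\xi$-neighbors, with one constant $C$.*

*Proof.* For each $(z,a)$, the distributions within a factor $e^{\pm\xi}$ of $q(\cdot|z,a)$ form a polytope. Let $G^+$ be the finite game in which, at every step, player $i$ also chooses a vertex of each polytope, and the transition follows the relevant vertex.

Fix $\gamma<1$, and let the others use in $G^+$ their stationary minmax strategies of $G$. Player $i$ faces a finite MDP and has a pure stationary best reply. The induced transition matrix $P'$ is within a factor $e^{\pm\xi}$ of the matrix $P$ that the same actions induce in $G$.

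The normalized discounted occupancy of $P$ from $z$ is the stationary law of $\gamma P+(1-\gamma)\mathbf 1\delta_z^{\top}$. By the Markov chain tree theorem, each of its entries is a ratio of polynomials in the matrix entries, of degree $|Z|-1$ and with nonnegative coefficients. Passing to $P'$ thus multiplies the payoff by at most $e^{2|Z|\xi}\le1+\epsilon/3$. So the minmax of $G^+$ is at most $v^i+\epsilon/3$.

Apply Fact A.1 to $G^+$ with accuracy $\epsilon/3$. The resulting strategies do not look at the chosen vertices, so they can be played in any neighbor. Player $i$ can simulate that neighbor in $G^+$ by randomizing over vertices, which gives the bound. □

Punishment needs a culprit. The next lemma is a finite-horizon form of a theorem of Alon et al. (2024), with their likelihood-ratio argument.

**Lemma 5.3** (Blame). *In a finite game, let $\mathcal B$ be a set of histories of length $L$ with probability at most $\eta$ under $\sigma$. One can blame a player at each $h\in\mathcal B$ so that, under any deviation by any single player $i$, the probability of reaching $\mathcal B$ and blaming someone else is at most $2n^2\sqrt\eta$.*

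*Proof.* If someone used an action of probability zero, blame that player. For the histories of positive probability, first fix deviations $\tau^1,\dots,\tau^n$. Let $\ell_i$ be the likelihood ratio of $(\tau^i,\sigma^{-i})$ to $\sigma$. For $i\ne j$, the product $\ell_i\ell_j$ is the likelihood ratio of a double deviation, so $E_\sigma[\ell_i\ell_j]\le1$. If we blame a maximizer of $\ell_j$, the $n$ error probabilities sum to at most

$$\sum_{i\ne j}E_\sigma\big[\sqrt{\ell_i\ell_j}\,\mathbf 1_{\mathcal B}\big]\le n^2\sqrt\eta .$$

The sum of the errors is bilinear in a randomized blaming rule and in $(\ell_i)_i$. Both range over compact convex sets. By the minimax theorem, one randomized rule achieves the bound for all deviations. Blaming its most likely culprit at most doubles each error. □

A distribution $\rho$ on moves is *balanced* if its state marginal equals $\int q(\cdot|z,x)\,d\rho$. A *regime* is a finitely supported balanced $\rho$ such that the chain

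$$P_\rho(z,z')=\sum_x\rho(x|z)\,q(z'|z,x)$$

is irreducible on $Y_\rho=\{z:\rho(z)>0\}$. Set

$$w^i(\rho)=\int r^i\,d\rho,\qquad \beta^i(\rho)=\max\Big\{w^i(\rho),\ \max_{\operatorname{supp}\rho}D^i\Big\}.$$

We enforce regimes by statistical tests, as in Vrieze & Thuijsman (1989) and Vieille (2000). Our tests examine only the players' randomizations, so errors in $q$ cannot trigger them.

**Lemma 5.4** (Robust Regimes). *For every regime $\rho$ of a finite game and every $\epsilon>0$, there are $\xi>0$, $C$ and a profile $\sigma$ such that, in every $\xi$-neighbor and from every state of $Y_\rho$,*

$$U_T^i(\sigma)\ge T(w^i(\rho)-\epsilon)-C,\qquad U^i_T(\tau^i,\sigma^{-i})\le T(\beta^i(\rho)+\epsilon)+C$$

*for all $i$, $T$ and $\tau^i$.*

*Proof.* At successive visits to $z$, prescribe a fixed sequence of product distributions. Choose it so that, for every $k$, the number of uses of $x$ among the first $k$ visits is within a constant of $k\rho(x|z)$. Let $x_t$ be the prescription at time $t$. For each player $j$ and each $(z,a)$, define

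$$M_t^j(z,a)=\sum_{l<t}\mathbf 1_{z_l=z}\Big(\prod_{k<j}\mathbf 1_{a_l^k=a^k}\Big)\big(\mathbf 1_{a^j_l=a^j}-x_l^j(a^j)\big)\prod_{k>j}x^k_l(a^k).$$

Fix a small $\eta>0$. Player $j$ is *caught* at time $t$ if $a^j_{t-1}\notin\operatorname{supp}x^j_{t-1}$, or if $|M_t^j(z,a)|>\eta t+c$ for some $(z,a)$. At the first time $\kappa$ that anyone is caught, the others punish one caught player forever, using Lemma 5.2 with accuracy $\eta$. Before $\kappa$ the state stays in $Y_\rho$, since neighbors have the same supports as $G$.

If $j$ obeys, $M^j$ is a martingale with increments in $[-1,1]$, whatever the transitions and the other players do. By Azuma's inequality and a union bound over $t$, we can choose $c\ge1$ so that the probability of ever catching an obedient player is at most $\eta$.

*Payoff before $\kappa$.* Let $\theta=\min(\kappa,T)$. Let $\nu(z,a)$ be the expected number of uses of $(z,a)$ before $\theta$, and let $\nu(z)=\sum_a\nu(z,a)$. Write $\approx$ for equality up to $O((\eta+\xi)T+c)$, with constants depending only on $G$ and $\rho$.

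The sum $\sum_jM_t^j(z,a)$ telescopes to $\sum_{l<t}\mathbf 1_{z_l=z}(\mathbf 1_{a_l=a}-x_l(a))$. Hence, under any behavior,

$$\nu(z,a)\approx\nu(z)\sum_x\rho(x|z)\,x(a).$$

Counting arrivals at $z'\in Y_\rho$ gives $\nu(z')\approx\sum_{z,a}\nu(z,a)q(z'|z,a)$. Thus $\nu\approx\nu P_\rho$, and irreducibility yields $\nu(z)\approx E[\theta]\rho(z)$. The expected payoff of $i$ before $\theta$ is therefore $\approx E[\theta]w^i(\rho)$. If everyone obeys, $E[\theta]\ge(1-\eta)T$.

*Payoff after $\kappa$.* Suppose that only $i$ deviates. The expected payoff of $i$ from $\theta$ onward is at most

$$E[(T-\kappa)_+v^i(z_\kappa)]+2\eta T+\text{const}.$$

Consider a step $t<\kappa$. If $i$ plays inside the prescribed support, then $z_{t+1}\in Y_\rho$, where $v^i\le\beta^i(\rho)$ because $v^i\le D^i$. Otherwise $\kappa=t+1$ for certain, and the conditional mean of $v^i(z_{t+1})$ is at most $e^\xi D^i(z_t,x_t)\le e^\xi\beta^i(\rho)$. The displayed expectation is thus at most $e^\xi\beta^i(\rho)E[T-\theta]$.

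Both inequalities follow by taking $\eta$, and then $\xi$, small enough. □

### 5.2. Equilibria Can Be Made Robust

The idea is that an equilibrium, however complicated, has almost decided its outcome after finitely many steps. A small error is harmless during those steps, and a regime can take over afterwards.

*Proof of Lemma 4.1.* Let $\sigma$ support $u$ within $\eta<1/2$ in $G$. Unless stated otherwise, probabilities refer to $\sigma$ in $G$. Let $h_t$ be the history at time $t$, and let $x_t=\sigma(h_t)$.

**Step 1: limit payoffs.** The averages $W_T=\frac1T\sum_{t<T}r(z_t,x_t)$ are bounded. Choose $T_k\to\infty$ along which they converge weakly in $L^2$ to some $W$. Then $E[W^i]\ge u^i-\eta$.

For any history $h$, let $f^i(h)$ be the supremum, over strategies of $i$, of the $\liminf_k$ of the expected $T_k$-step average payoff when play continues from $h$ against $\sigma^{-i}$. This function has four properties.

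- We have $f^i(h_0)\le u^i+\eta$, by Definition 3.1.
- The process $f^i(h_t)$ is a supermartingale under every $(\tau^i,\sigma^{-i})$, because $i$ may play any action and then continue nearly optimally.
- We have $f^i(h_t)\ge v^i(z_t)$, by Fact A.2. With the previous property, this gives $f^i(h_t)\ge D^i(z_t,x_t)$.
- We have $f^i(h)\ge E[W^i|h]$ whenever $\Pr(h)>0$, by weak convergence.

Under $\sigma$, therefore, $f^i(h_t)$ converges almost surely to some $F^i$ with

$$F^i\ge W^i,\qquad F^i\ge\limsup_tD^i(z_t,x_t),\qquad E[F^i|h]\le f^i(h). \tag{3}$$

**Step 2: a regime for almost every play.** Let $Y$ be the set of states visited infinitely often. We claim that almost every play admits a regime $\rho$ such that, for all $i$,

$$Y_\rho=Y,\qquad |w^i(\rho)-W^i|\le\eta,\qquad\beta^i(\rho)\le F^i+\eta. \tag{4}$$

Let $\Lambda$ be the compact set of limit points of $(z_t,x_t)$. By (3), $D^i\le F^i$ on $\Lambda$. By the law of large numbers for martingales, almost surely every limit point of the empirical distributions of $(z_t,x_t)$ is balanced and carried by $\Lambda$. Hence $W_T$ approaches the compact convex set $\mathcal W$ of payoffs of balanced distributions on $\Lambda$.

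By Mazur's lemma, some sequence of convex combinations of tails of $(W_{T_k})$ converges to $W$ almost surely. So $W\in\mathcal W$. By Carathéodory's theorem, $W$ is the payoff of a finitely supported balanced distribution $\rho_1$ on $\Lambda$.

It remains to connect $Y$. Let $\mathcal R$ be the set of pairs $(z,a)$ played infinitely often. By the conditional Borel–Cantelli lemma, almost surely

$$(z,a)\in\mathcal R\iff\sum_t\mathbf 1_{z_t=z}\,x_t(a)=\infty,$$

and every possible successor of a pair of $\mathcal R$ lies in $Y$.

Fix $(z,a)\in\mathcal R$. By compactness, there is an $x$ such that this sum still diverges when restricted to the times at which $x_t$ lies in any given neighborhood of $x$. In particular $(z,x)\in\Lambda$. Put

$$x'=\bigotimes_j\big((1-\zeta)x^j+\zeta\delta_{a^j}\big),$$

with $\zeta>0$ so small that $D^i(z,x')\le F^i+\eta$ for all $i$. If $a'\in\operatorname{supp}x'$, then for each $j$ either $a'^j=a^j$ or $x^j(a'^j)>0$. For $x_t$ near $x$, the probability $x_t(a')$ is thus at least a positive constant times $x_t(a)$. Hence $(z,a')\in\mathcal R$.

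Consider the chain that picks uniformly, at each $z\in Y$, among these moves $(z,x')$. It stays in $Y$. It is irreducible, since the tail of the play uses only pairs of $\mathcal R$ and visits every state of $Y$ infinitely often. Its stationary law defines a regime $\rho_0$, and $\rho=(1-\eta)\rho_1+\eta\rho_0$ satisfies (4).

**Step 3: deciding in finite time.** The *type* of a play is $(Y,W,F)$, with the coordinates of $W$ and $F$ rounded down to multiples of $\eta$. There are finitely many types. For each type of positive probability, fix one play of that type satisfying (4), together with its regime.

Call $h_L$ *settled* if it has positive probability, some type has conditional probability above $1-\eta$, and $z_L$ belongs to that type's set $Y$. By Lévy's theorem, we can fix $L$ such that $h_L$ is settled with probability at least $1-\eta$. By (3) and (4), the regime $\rho_h$ attached to a settled history $h$ satisfies

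$$w^i(\rho_h)\ge E[W^i|h]-3\eta,\qquad\beta^i(\rho_h)\le f^i(h)+3\eta. \tag{5}$$

**Step 4: the new profile.** Follow $\sigma$ for $L$ steps. If $h_L$ is settled, play its regime as in Lemma 5.4. Otherwise, blame a player as in Lemma 5.3 and punish that player as in Lemma 5.2. Use accuracy $\eta$ in both cases. Only finitely many continuations occur, so they share a radius $\xi$ and a constant.

If everyone obeys, (5) gives

$$E\big[\mathbf 1_{\text{settled}}\,w^i(\rho_{h_L})\big]\ge u^i-5\eta .$$

Suppose instead that $i$ deviates. Let $g(h_L)$ equal $\beta^i(\rho_{h_L})$ if $h_L$ is settled, $v^i(z_L)$ if $i$ is blamed, and $1$ otherwise. By (5), Step 1 and Lemma 5.3, under the deviation,

$$E[g(h_L)]\le E[f^i(h_L)]+3\eta+2n^2\sqrt\eta\le u^i+4\eta+2n^2\sqrt\eta .$$

In a $\xi$-neighbor, the probability of each $h_L$ changes by a factor within $e^{\pm L\xi}$, under any profile. The continuations add an error of $\eta$ per step, and the first $L$ steps add a constant. Taking $\eta$ small, and then $\xi$ small compared with $\eta/L$, proves the lemma. □

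### 5.3. NKS is a Uniform Approximate Equilibrium

*Proof of Theorem 5.1.* By Fact B, it suffices to prove the statement about $n$ players. Fix $\epsilon$ and construct NKS.

We first show that the mixed games are exact. Under any strategies, the posterior of the model after a history is proportional to

$$b(d\mu,dr)\prod_t\mu_{e_t}(s_{t+1}),$$

because action probabilities do not depend on the model. Given $\mu_K$, the factors with $e_t\in K$ are constants. During phase $K$, by (1), all other factors appear in the record. So, conditionally on $\mu_K$ and on the history at the start of phase $K$, the transitions and expected payoffs of that phase are those of $G_K(\mu_K)$.

Fix $T$ and $i$. Let $t_K$ and $t_K'$ be the times at which phase $K$ starts and ends, possibly infinite. Let $u_K$ be its target and $u'_K$ the next target. Define $\Delta_K=0$ if $t_K\ge T$, and otherwise

$$\Delta_K=\sum_{t_K\le t<\min(t'_K,T)}r^i(e_t)+(T-t'_K)_+\,u'^{\,i}_K-(T-t_K)\,u^i_K .$$

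Then $|\Delta_K|\le T$, and the sum telescopes:

$$\sum_K\Delta_K=\sum_{t<T}r^i(e_t)-Tu^i_\emptyset. \tag{6}$$

The first two terms of $\Delta_K$ have the same conditional mean as the total payoff over $T-t_K$ steps of $G_K(\mu_K)$. The event $\hat J_K=J_K$ is determined by $\mu_K$ and the history at $t_K$. On this event, the profile being played supports $u_K$ within $\epsilon$ in $G_K(\mu_K)$. The conditional mean of $\Delta_K$ is then at least $-\epsilon T-C$ if everyone obeys, and at most $\epsilon T+C$ under any deviation by $i$.

At most $d+1$ phases occur. By (2), which holds whatever the strategies, the events $\hat J_K\ne J_K$ contribute at most $\epsilon T$ in total. Taking expectations in (6), NKS supports the deterministic vector $u_\emptyset$ within $(d+2)\epsilon$, with constant $(d+1)C$.

As $\epsilon\to0$, these vectors have a limit point in $[0,1]^n$. It is supported within every positive accuracy. □

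## 6. Particular Priors

### 6.1. FDM Priors

Long-run values of general POMDPs cannot be approximated by any algorithm (Madani et al., 2003). The standard prior of BRL behaves better, even against an opponent.

**Corollary 6.1.** *Consider zero-sum Bayes-adaptive games with known rational rewards $R(e,s')\in[0,1]$ and an FDM prior with positive integer counts on given supports. There is an algorithm that computes their uniform value to any requested accuracy.*

*Proof.* In a zero-sum finite game $v^1+v^2=1$. The two punishing strategies of Lemma 5.2 therefore support the value within $\epsilon$, with the explicit radius $\xi=\epsilon/(8|Z_K|)$.

By independence, $G_K(\mu_K)$ depends on $\mu_K$ only through the transitions and payoffs of the pairs in $K$. Let $\hat\mu_K$ be the empirical frequencies of their first $m=m_{|K|}$ successors. If each supported entry has relative error at most $\xi/2$, then $G_K(\mu_K)$ is a $\xi$-neighbor of $G_K(\hat\mu_K)$.

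Let $\Theta$ bound the total prior count of a pair. A supported entry is below $m^{-1/2}$ with probability at most $\Theta m^{-1/2}$. Otherwise, by Chebyshev's inequality, its relative error exceeds $\xi/2$ with probability at most $4\xi^{-2}m^{-1/2}$. So the analogue of (2) holds once

$$d|S|(\Theta+4\xi^{-2})\,m^{-1/2}\le2^{-d}\epsilon .$$

Run the construction of Section 4.3 with these thresholds, using $G_K(\hat\mu_K)$ in place of $G_{\hat J_K}$. Take as targets rational $\epsilon$-approximations of its values, with coordinates summing to one. All these games have rational data, so the approximations are computable (Chatterjee et al., 2008). Each target is supported within $2\epsilon$. By Section 5.3, $u^1_\emptyset$ is within $(2d+3)\epsilon$ of the uniform value. □

### 6.2. Other Priors

Learners need not agree on the prior.

**Corollary 6.2.** *The two-player conclusion of Theorem 5.1 on equilibrium payoffs also holds when each player $i$ evaluates payoffs under a separate, commonly known prior $b^i$.*

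*Proof.* Let $b=(b^1+b^2)/2$, and replace $r^i$ by $\frac12\frac{db^i}{db}r^i\in[0,1]$. Under the common prior $b$, every profile now gives $i$ half of the expected payoff it gave under $b^i$. Apply Theorem 5.1. □

No bound on the required horizon can hold for all priors, even with one player. Suppose that an agent may toss a coin, earning nothing, before making an irreversible choice between two doors. One door pays $1$ forever and the other pays $0$. The coin has bias $\frac12\pm\zeta$, with equally likely signs, and the sign identifies the good door. The uniform value is $1$ for every $\zeta>0$. Yet for any fixed horizon, the best average payoff tends to at most $\frac12$ as $\zeta\to0$.

## 7. Conclusion

With two players, finite public states and actions, and a fixed unknown model, Bayesian learning has a long-run solution for every prior. The proof combines equilibria that tolerate relative errors with a hierarchy of thresholds that lets each known pair be estimated as accurately as the rest of the game requires.

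Two limitations remain. For three or more players, we obtain a reduction to known models and not an unconditional theorem. The thresholds are also enormous for FDM priors and not explicit for general ones. Whether polynomial thresholds suffice for FDM priors in games is left for future work.
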